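# BANDWIDTH-FREE BAND DEPTH CHARACTERISES THE SPHERICAL NORMAL LAW AMONG LOG-CONCAVE DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

The band depth of a spherical normal distribution does not depend on the bandwidth. We prove the converse for log-concave densities on $\mathbb R^p$, $p\ge2$, and for densities with "round" tails of Gaussian type, which include finite mixtures of spherical normal densities. No symmetry is assumed. We also show that, for a log-concave density, the bandwidth changes the depth by at most a constant factor if and only if the tails are round.

*Keywords:* data depth, weighted halfspace depth, characterisation of the normal distribution, log-concave distribution

## 1. INTRODUCTION

A depth function orders the points of $\mathbb R^p$ by their centrality with respect to a distribution. The best known one is the *halfspace depth* of Tukey [10]. Its geometry is surveyed in [9], and it does not determine the distribution in general [8]. Hlubinka, Kotík and Vencálek [5] made it sensitive to local features by weighting the halfspaces, and this approach was developed further in [6]. Their main example is the *band depth*, which counts only the probability within distance $h$ of an axis through the given point.

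The bandwidth $h$ is meant to balance local and global features of the data. For the standard bivariate normal distribution, however, it has no effect at all [5, Example 4.12]. We ask which other distributions have this property, a question which we have not found in the literature. Among log-concave densities in any dimension $p\ge2$, the answer is that only the spherical normal ones have it.

This resembles the characterisation of Maxwell [7], since the reason for the property is the independence of orthogonal components. But the converse starts from much less than independence. The depth supplies one infimum for each point and bandwidth, and the direction attaining it is unknown and may vary with the bandwidth. Our proof goes through the tails. We first show that they are locally Gaussian. Very wide bands, which omit only the tails, then carry this information to the centre of the distribution. Gaussian limits of tails are known from the theory of high risk scenarios [1], where they follow from regularity assumptions on the density. Here they are forced by the depth.

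The band depth is recalled in Section 2. In Section 3 we find the log-concave densities for which the bandwidth has a bounded influence. The tails are studied in Section 4, and the characterisation is proved in Section 5. Section 6 contains examples.

## 2. BAND DEPTH

Throughout, $p\ge2$, $n=p-1$, and $X$ has distribution $\mathrm P$ with density $f=e^{-V}$ on $\mathbb R^p$. The interior of the support is denoted by $\Omega$. The density is *log-concave* if $V$ is convex, and then we take $V$ lower semicontinuous. We write $\hat x=x/|x|$, and $\Pi_u$ is the orthogonal projection onto $u^\perp$. The letters $c,C$ denote positive constants depending only on $\mathrm P$, and $a\asymp b$ means $ca\le b\le Ca$.

**Definition 2.1. (Band depth)** For a unit vector $u$ and $0<h\le\infty$ put
$$\mathbb H(x,u)=\{y:\langle y-x,u\rangle\ge0\},\qquad \mathbb B_h(x,u)=\{y:|\Pi_u(y-x)|<h\},$$
$$M_h(x,u)=\mathrm P\big(\mathbb H(x,u)\cap\mathbb B_h(x,u)\big),\qquad T_h(x,u)=M_h(x,u)+M_h(x,-u).$$
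For $h=0$ put $M_0(x,u)=\int_0^\infty f(x+tu)\,dt$ and define $T_0$ in the same way. The band depth of $x\in\Omega$ is
$$\mathrm D_h(x)=\inf_{|u|=1}\frac{M_h(x,u)}{T_h(x,u)}\le\frac12 .$$

For $0<h<\infty$ this is the depth of [5, Definition 3.4] with the cylinder weight. The other version used there equals $\mathrm D_h/(1-\mathrm D_h)$. We write $\alpha(x)=\inf_u\mathrm P(\mathbb H(x,u))$ for the halfspace depth, so that $\mathrm D_\infty=\alpha$.

**Definition 2.2.** The distribution is *bandwidth-free* if, for every $x\in\Omega$, $\mathrm D_h(x)$ does not depend on $h\in(0,\infty)$. It is *bandwidth-stable* if $\mathrm D_h(x)\asymp\alpha(x)$ uniformly in $x\in\Omega$ and $h\in(0,\infty)$.

**Example 2.3.** If $X\sim\mathsf N_p(m,\sigma^2\mathbf I)$, then $\langle X,u\rangle$ and $\Pi_uX$ are independent. Hence $M_h/T_h=\mathrm P(\mathbb H(x,u))$ and the distribution is bandwidth-free.

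**Definition 2.4. (Round tails)** The density has *round tails* if $V$ is finite and, whenever $|x|\le|y|$,
$$c(|y|^2-|x|^2)-C|y-x|\le V(y)-V(x)\le C(|y|^2-|x|^2)+C|y-x|. \tag{1}$$

Condition (1) is preserved by translations and dilations. It holds if $V$ is $C$-Lipschitz on each sphere centred at $0$, and is locally Lipschitz along each ray with slope at radius $r$ between $cr-C$ and $Cr+C$. To see this, pass from $x$ to $y$ through $|x|\hat y$.

From now on $f$ is log-concave or has round tails, and we place the origin in $\Omega$. In both cases $\Omega$ is convex, $f$ is continuous on $\Omega$, and $f(y)\le Ce^{-c|y|}$. The following facts are immediate.

1. The function $\alpha$ is continuous, is positive exactly on $\Omega$, and satisfies $\alpha(x)\le Ce^{-c|x|}$. The central regions $\mathbb K_\tau=\{\alpha\ge\tau\}$, $\tau>0$, are compact and convex.

2. For $0\le h\le\infty$, $M_h(x,u)$ is continuous on $\Omega\times\{|u|=1\}$, so the infimum in Definition 2.1 is attained. A minimiser is called *$h$-optimal*, and for $h=\infty$ *minimal*.

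3. $\mathrm D_h(x)$ tends to $\mathrm D_0(x)$ as $h\to0$ and to $\alpha(x)$ as $h\to\infty$. Thus both properties in Definition 2.2 extend to $0\le h\le\infty$, and bandwidth-free distributions are bandwidth-stable.

4. Call $a=\Pi_ux$ the *foot* of the axis. For $0<h<\infty$,
$$T_0(x,u)\le Ce^{-c|a|},\quad T_0(x,\hat x)\ge c,\quad T_h(x,u)\le Ce^{-c(|a|-h)},\quad T_h(x,u)\ge\tfrac12\ \text{ if } h\ge|a|+C. \tag{2}$$

## 3. BOUNDED INFLUENCE OF THE BANDWIDTH

In this section $r=|x|$.

**Theorem 3.1.** A density with round tails is bandwidth-stable. Moreover, for each $h\in[0,\infty]$ there is $C_h$ such that $|x-ru|\le C_h$ whenever $u$ is $h$-optimal at $x$.

**Proof.** Suppose that $|x-\rho u|\le K$ for some $\rho>0$. Then $|x+v|^2-|x|^2\ge2\rho\langle v,u\rangle+|v|^2-2K|v|$, and (1) gives
$$f(x+v)\le f(x)\exp\big(-c\rho\langle v,u\rangle-c|v|^2+C_K|v|\big)\qquad\text{if }\langle v,u\rangle\ge0. \tag{3}$$

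Let $r\ge1$, and put $\chi_h=\min(h^n,1)$ for $h>0$ and $\chi_0=1$. By (3), $M_h(x,\hat x)\le C\chi_hf(x)/r$.

On the symmetric convex set $Q=\{v:|v|\le1,\ |\langle x,v\rangle|\le1\}$ we have $f(x+v)\ge cf(x)$. This set has volume at least $c/r$ and contains the ball of radius $1/r$. The length of its chords parallel to $u$ is nonincreasing along rays of $u^\perp$, so $\mathbb B_h(0,u)$ contains at least the fraction $\chi_h$ of $Q$ when $h>0$. Hence $M_h(x,u)\ge c\chi_hf(x)/r$ for all $u$ and $h$. Since $T_h(x,u)\le C\chi_h$ and $T_h(x,\hat x)\ge c\chi_h$, we obtain
$$\mathrm D_h(x)\asymp f(x)/r,\qquad 0\le h\le\infty .$$
For $r\le1$ clearly $\mathrm D_h\asymp1$. This proves stability.

For the second assertion we may assume $r$ large. Let $u$ be $h$-optimal with foot $a$. It suffices to show that $|a|$ is bounded and $\langle x,u\rangle>0$.

If $h<\infty$, then $T_h(x,u)=M_h(x,u)/\mathrm D_h(x)\ge c\chi_h$, and (2) bounds $|a|$. Also $M_h(x,-u)\ge T_h(x,u)/2\ge c\chi_h$. This excludes $\langle x,u\rangle\le0$, for then $\mathbb H(x,-u)$ would be at distance at least $r-|a|$ from the origin.

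If $h=\infty$, then $0\notin\mathbb H(x,u)$ because $\alpha(x)<\alpha(0)$. If $|a|\ge1$, the point $x'=x-\hat a$ lies in $\mathbb H(x,u)$, so $\alpha(x')\le\alpha(x)$. By (1), $f(x')\ge f(x)e^{c|a|-C}$. Since $\alpha\asymp f/r$, we get $|a|\le C$. $\square$

For log-concave densities the converse holds. The proof uses a version of the Macbeath regions, whose comparison with caps goes back to [4]. It also uses the Minkowski–Radon inequality [2]: a convex body $L\subset\mathbb R^p$ with centroid $0$ satisfies $-L\subset pL$.

**Theorem 3.2.** A log-concave density is bandwidth-stable if and only if it has round tails.

**Proof.** By Theorem 3.1 it remains to prove (1) for a bandwidth-stable log-concave density.

*Step 1: a local norm.* Fix $x\in\Omega$. Let $N$ be the Minkowski functional of the convex body $L=\{y:V(x+y)\le V(x)+1\}$. Put
$$\|y\|=\max\{N(y),N(-y)\},\qquad S=L\cap(-L),\qquad \Delta(x)=2+\operatorname{diam}S .$$
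By convexity,
$$-N(-y)\le V(x+y)-V(x)\ \begin{cases}\le N(y)&\text{if }N(y)\le1,\\ \ge N(y)&\text{if }N(y)>1.\end{cases} \tag{4}$$
Let $\eta=|\eta|\nu$, $|\nu|=1$, be the centroid of the polar body of $L$. The support function of this body is $N$. Hence $\langle\eta,y\rangle\le N(y)$, and the Minkowski–Radon inequality reads
$$N(-y)\le pN(y)-(p+1)\langle\eta,y\rangle. \tag{5}$$

Consider the sublinear function $\Lambda(y)=N(y)+\langle\eta,y\rangle\le2N(y)$. If $\Lambda(y)\ge0$, then $\|y\|\le(2p+1)N(y)$ by (5), and (4) gives
$$f(x+y)\le Cf(x)e^{-N(y)}\le Cf(x)e^{-c\|y\|-\Lambda(y)/4}. \tag{6}$$
Integrating over $\langle y,\nu\rangle\ge0$ gives $\alpha(x)\le Cf(x)\operatorname{vol}S$. On the other hand, $f\ge cf(x)$ on the symmetric set $x+S$, and $S/\Delta(x)$ lies in the unit ball. Therefore
$$\alpha(x)\asymp f(x)\operatorname{vol}S,\qquad \mathrm P\big(\mathbb H(x,u)\cap\{y:|y-x|<1\}\big)\ge c\,\alpha(x)\Delta(x)^{-p}\quad\text{for all }u. \tag{7}$$
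If $\Lambda(y)>0$, choose a linear function $l\le\Lambda$ with $l(y)=\Lambda(y)$ and integrate (6) over $\{l\ge l(y)\}$. This yields
$$\alpha(x+y)\le C\alpha(x)e^{-\Lambda(y)/4}. \tag{8}$$

*Step 2: size of $S$.* Let $x\ne0$ and $\lambda=N(\hat x)$. Since $V(x+t\hat x)-V(x)\ge V(t\hat x)-V(0)>1$ for $t\ge C$, we have $\lambda\ge c$. Since $V$ is bounded below, and bounded above near $0$, (4) gives $N(z-x)\le C$ for $|z|\le c$.

Call $x$ *outer* if $N(x)=r\lambda\ge N_0$, where $N_0$ is a large constant. All distant points of $\Omega$ are outer. The other points are bounded and satisfy $(1+1/N_0)x\in\overline\Omega$. They therefore lie in a compact subset of $\Omega$, on which $\Delta$ is bounded. At an outer point, the bound on $N(z-x)$ and (5) with $y=-x$ give
$$\|\hat x\|=\lambda,\qquad \|z\|\le Cr\lambda|z|\ \text{ for all }z,\qquad |\eta|\ge\langle\eta,\hat x\rangle\ge c\lambda .$$

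We claim that at outer points
$$\operatorname{vol}S\asymp1/\lambda,\qquad \Delta(x)\le C(1+d),\quad\text{where } d=|\Pi_\nu x|. \tag{9}$$

By (6) and (2), $\mathrm D_0(x)\le M_0(x,\hat x)/T_0(x,\hat x)\le Cf(x)/\lambda$. For any $u$, with foot $a$,
$$r\|u\|\le|a|\,\|u\|+\|x-a\|\le Cr\lambda(1+|a|).$$
Since $M_0(x,u)\ge cf(x)/\|u\|$ and $T_0(x,u)\le Ce^{-c|a|}$, we get $\mathrm D_0(x)\ge cf(x)/\lambda$. Stability and (7) give the first claim.

For the second, take $h=d+C$, so that $T_h(x,\nu)\ge1/2$. By stability, $M_h(x,\nu)\ge cf(x)\operatorname{vol}S$. Let $e\perp\nu$ be a unit vector and $w=\max_{y\in S}\langle y,e\rangle$. The central section of $S$ orthogonal to $e$ is the largest one, so
$$\operatorname{vol}\big(tS\cap\{|\langle y,e\rangle|\le h\}\big)\le p\,t^n(h/w)\operatorname{vol}S. \tag{10}$$
With (6) this gives $M_h(x,\nu)\le Cf(x)(h/w)\operatorname{vol}S$, and hence $w\le Ch$. Finally $|\langle y,\nu\rangle|\le1/|\eta|\le C$ on $S$. This proves (9).

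*Step 3: comparison of neighbouring bands.* Put $\mu=\max\{\|e\|:|e|=1,\ e\perp x\}$. Let $x$ be outer, $\Gamma\ge2$ and $\ell=\log\Gamma$, and suppose that
$$\Delta(x')\le\Gamma\alpha(x)/\alpha(x')\qquad\text{whenever }0<\alpha(x')\le\alpha(x). \tag{11}$$
We claim that there is a constant $C_0$ such that $r\ge C_0\ell$ implies
$$c\le\mu\le C\ell\lambda/r,\qquad d\le C\ell. \tag{12}$$

Let $C_*$ satisfy $\mathrm D_h\le C_*\alpha$ for all $h$. By (7) and (11), there is $C_1$ such that every unit half-ball centred at $x$ has probability greater than $C_*\tau$, where $\tau=\alpha(x)e^{-C_1\ell}$. Put $\rho=K\ell$ and $h=2\rho+1$, with $K\ge2$ to be chosen. The constants below do not depend on $K$, and we assume that $r/\rho$ exceeds a large such constant.

Suppose that $|x'-x|\le2\rho$ and $\alpha(x')=\tau$, and let $u$ be $h$-optimal at $x'$. By (7), (11) and stability,
$$\tau e^{-C\ell}\le M_h(x',u)\le C_*\tau\,T_h(x',u). \tag{13}$$
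Thus $T_h(x',u)\ge e^{-C\ell}$, and $|\Pi_ux'|\le C\rho$ by (2). If $\langle x',u\rangle\le0$, then $\mathbb H(x',-u)$ would be at distance at least $r/2$ from the origin. Its probability would be at most $Ce^{-cr}$, contradicting $M_h(x',-u)\ge T_h(x',u)/2$. Consequently $|u-\hat x|\le C_2\rho/r$ for a constant $C_2$.

Now take a unit vector $e\perp x$ and put $y=\rho e-(2C_2\rho^2/r)\hat x$. Then $|y|\le2\rho$, and $\langle y,u\rangle\le0$ for every $u$ as above. We show that $\alpha(x+y)>\tau$. Otherwise some $x'=x+ty$, $0<t\le1$, has $\alpha(x')=\tau$. Its $h$-optimal direction $u$ satisfies $x\in\mathbb H(x',u)$. So $\mathbb H(x',u)\cap\mathbb B_h(x',u)$ contains a unit half-ball centred at $x$, and $M_h(x',u)>C_*\tau$. This contradicts (13).

By (8) it follows that $\Lambda(y)\le C\ell$, and by sublinearity $\rho\Lambda(e)\le C\ell+C\rho^2\lambda/r$. Since $\|e\|\le\Lambda(e)+\Lambda(-e)$, we obtain
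$$\mu\le C/K+CK\ell\lambda/r .$$
The set $S$ contains the points $\pm\hat x/\lambda$ and the ball of radius $1/\mu$ in $x^\perp$, so (9) forces $\mu\ge c$. Fixing $K$ large, and then $C_0$, gives the first part of (12). The second follows from $d=r|\Pi_{\hat x}\eta|/|\eta|\le Cr\mu/\lambda$.

*Step 4: $\Delta$ is bounded.* By (9), $\Delta(x)\le C(1+r)$ on $\Omega$, so $\Delta\alpha^\varepsilon$ is bounded for each $\varepsilon\in(0,1]$. Choose $x_\varepsilon$ where it is at least half its supremum. Then (11) holds at $x_\varepsilon$ with $\Gamma=2\Delta(x_\varepsilon)$.

If $\Delta$ were unbounded, then $\Delta(x_\varepsilon)\to\infty$ as $\varepsilon\to0$. For small $\varepsilon$ the point $x_\varepsilon$ would be outer, with $|x_\varepsilon|\ge c\Gamma\ge C_0\log\Gamma$. Then (9) and (12) would give $\Gamma\le C\log\Gamma$, which is false for large $\Gamma$.

We may therefore use $\Gamma=\sup\Delta$ in Step 3. At all distant points of $\Omega$,
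$$\lambda\ge cr,\qquad \mu\le C\lambda/r,\qquad d\le C. \tag{14}$$

*Step 5: $\lambda\le Cr$ at distant points.* By (14), $|\eta|\asymp\lambda\asymp\max_{|y|=1}\|y\|$. The set $S$ lies in $Q=\{y:|y|\le C,\ |\langle\eta,y\rangle|\le1\}$, and $\operatorname{vol}Q\le C\operatorname{vol}S$ by (9). Applying (10) to $Q$, in any direction, shows that the widths of $S$ and $Q$ are comparable, so $cQ\subset S$. In particular, $\|y\|\le C|y|$ for $y\perp\nu$.

Note also that if $\|y\|\le1/8$, then by (4) the norms attached to $x$ and $x+y$ differ by a factor of at most $2$.

Start from $x_0=x$ and fix a unit vector $e\perp\nu$. Define $x_{j+1}=x_j+c_0\Pi_je$, where $\Pi_j=\Pi_{\nu_j}$ and the index $j$ refers to the objects attached to $x_j$. The constant $c_0\le1$ is chosen so that each step has norm at most $1/8$. As long as the points remain distant, $|\eta_j|\ge c2^{-j}\lambda$, and $|\langle\eta_{j+1},y\rangle|\le\|y\|_{j+1}\le C|y|$ for $y\perp\nu_j$. Hence the operator norm of $\Pi_{j+1}-\Pi_j$ is at most $C2^j/\lambda$, and
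$$\Pi_kx_k=\Pi_0x+kc_0e+O\big(2^k(r+k)/\lambda\big).$$
By (14), $|\Pi_kx_k|$ and $|\Pi_0x|$ are at most $C$. Fix $k$ with $kc_0\ge2C+1$. It follows that $\lambda\le Cr$ for all large $r$.

*Step 6: conclusion.* At distant points of $\Omega$ we now have
$$\lambda\asymp r,\qquad \|y\|\le C(|y|+|\langle x,y\rangle|). \tag{15}$$
Each such point is the centre of a ball of radius $c/r$ contained in $\Omega$, so $\partial\Omega$ is bounded. As $p\ge2$, either $\Omega=\mathbb R^p$ or $\Omega$ is bounded.

In the latter case let $x$ approach a point $x^*\in\overline\Omega$ of maximal norm. Then $x$ is eventually outer, and $|y|^2\le|x^*|^2-|x|^2$ on $S$, so $\operatorname{diam}S\to0$. The longest chord of $S$ parallel to $x$ has length $2/\lambda$, so $\operatorname{vol}S\le C(\operatorname{diam}S)^n/\lambda$. This contradicts (9).

Thus $\Omega=\mathbb R^p$ and $V$ is Lipschitz on bounded sets. By (4) and (15), $V$ is $C$-Lipschitz on large spheres and its radial slope is at most $Cr$ there. Since $V$ increases by $1$ between $x$ and $x+\hat x/\lambda$, convexity shows that the slope at $x+\hat x$ is at least $\lambda\ge cr$. This gives (1). $\square$

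## 4. TAILS OF A BANDWIDTH-FREE DISTRIBUTION

In this section $\mathrm P$ has round tails and is bandwidth-free, so that $\mathrm D_h=\alpha$ for $0\le h\le\infty$.

Let $r_k=|x_k|\to\infty$ and $\hat x_k\to\theta$. Choose rotations $\mathbf O_k\to\mathbf I$ with $\mathbf O_k\theta=\hat x_k$, and introduce coordinates $(z,s)\in\theta^\perp\times\mathbb R$ by
$$y_k(z,s)=\mathbf O_k\Big(z+\Big(r_k+\frac{s-|z|^2/2}{r_k}\Big)\theta\Big).$$
Then $|y_k(z,s)|^2=r_k^2+2s+o(1)$. By (1) and the Arzelà–Ascoli theorem, $V(y_k(z,s))-V(x_k)$ converges locally uniformly along a subsequence. We call the limit $U$ a *tail profile in direction $\theta$*. For $s\le s'$ it satisfies
$$c(s'-s)-C|z'-z|\le U(z',s')-U(z,s)\le C(s'-s)+C|z'-z|. \tag{16}$$
The standard normal measure on $\theta^\perp$ is denoted by $\gamma$.

**Theorem 4.1.** After a suitable dilation of $X$, every tail profile has the form $U(z,s)=s-\langle b,z\rangle$ with $b\in\theta^\perp$. Moreover:

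(a) for every $\varepsilon>0$ and all large $h$, $\ \mathrm P(|\Pi_\theta X-b|\ge h+\varepsilon)\le\gamma(|\zeta|\ge h)$;

(b) if $(x_k)$ generates the profile and $u_k$ is minimal at $x_k$, then $\Pi_{u_k}x_k\to b$.

**Proof.** For $a\in\theta^\perp$ and $0<h\le\infty$ define
$$A(z,s)=\int_s^\infty e^{-U(z,t)}dt,\qquad J_h(z,s,a)=\int_{\zeta\in\theta^\perp,\,|\zeta|<h}A\Big(z+\zeta,\ s+\langle a,\zeta\rangle+\frac{|\zeta|^2}2\Big)d\zeta. \tag{17}$$
Put also
$$g(a)=\int_{\mathbb R} f(a+t\theta)\,dt,\qquad g^*=\max g,\qquad G_h(a)=\mathrm P(|\Pi_\theta X-a|<h).$$

Fix $(z,s)$ and write $y_k=y_k(z,s)$. Let $u_k$ be unit vectors such that $|y_k-r_ku_k|$ is bounded and $\Pi_{u_k}y_k\to a$. Take rotations $\mathbf O_k'\to\mathbf I$ with $\mathbf O'_k\theta=u_k$. The coordinates of the point $y_k+\mathbf O_k'\zeta+tu_k/r_k$ tend to $(z+\zeta,\ s+\langle a,\zeta\rangle+|\zeta|^2/2+t)$. By (3) and dominated convergence,
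$$\frac{r_kM_0(y_k,u_k)}{f(x_k)}\to A(z,s),\qquad \frac{r_kM_h(y_k,u_k)}{f(x_k)}\to J_h(z,s,a).$$
Also $T_0(y_k,u_k)\to g(a)$ and $T_h(y_k,u_k)\to G_h(a)$.

Every $a\in\theta^\perp$ arises in this way, with $u_k$ the direction of $y_k-a$. By Theorem 3.1, optimal directions are of this kind along subsequences, with $|a|\le C_h$. Computing the limit of $r_k\alpha(y_k)/f(x_k)$ with each bandwidth, we obtain
$$\frac{A(z,s)}{g^*}=\min_a\frac{J_h(z,s,a)}{G_h(a)},\qquad 0<h\le\infty, \tag{18}$$
and the minimum is attained in $|a|\le C_h$. Lemma 4.3 below, applied with $h=\infty$, gives $U=\kappa(s-\langle b,z\rangle)$. Here $\kappa=\kappa(\theta)$ is determined by $(\kappa/2\pi)^{n/2}=g^*$.

In particular $V((r+1/r)\theta)-V(r\theta)\to\kappa(\theta)$ as $r\to\infty$, and summation gives $V(r\theta)\sim\kappa(\theta)r^2/2$. By (1), $|V(r\theta)-V(r\theta')|\le Cr$. So $\kappa$ does not depend on $\theta$, and after a dilation $\kappa=1$.

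Now $A(0,0)=1$ and
$$g^*J_h(0,0,a)=\int_{|\zeta|<h}\cosh\langle b-a,\zeta\rangle\,d\gamma(\zeta).$$
For $h=\infty$ the only minimiser is $a=b$, which proves (b). For finite $h$, (18) provides $a_h$ with
$$1\ge G_h(a_h)=\int_{|\zeta|<h}\cosh\langle b-a_h,\zeta\rangle\,d\gamma\ge\gamma(|\zeta|<h).$$
The first inequality forces $a_h\to b$ as $h\to\infty$. The last one then gives (a). $\square$

We keep this normalisation, and denote by $\mathcal T$ the set of pairs $(\theta,b)$ arising from tail profiles. Every unit vector $\theta$ occurs in some pair.

For a unit vector $u$ and $y\perp u$, let $\mathrm P_{y,u}$ be the law on $\mathbb R$ with density proportional to $f(y+tu)$. It is the conditional law of $\langle X,u\rangle$ given $\Pi_uX=y$.

**Corollary 4.2.** Let $|x_k|\to\infty$, and let $u_k\perp x_k$ be unit vectors with $u_k\to u$. Along a subsequence, $\mathrm P_{x_k,u_k}$ converges in total variation to $\mathsf N(\langle b,u\rangle,1)$, for some $(\theta,b)\in\mathcal T$ with $\theta\perp u$.

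**Proof.** The point $x_k+tu_k$ has coordinates $(t\mathbf O_k^{-1}u_k,\ t^2/2)$. Hence, along a subsequence, $f(x_k+tu_k)/f(x_k)\to\exp(t\langle b,u\rangle-t^2/2)$. By (1) the ratios are dominated by $e^{C|t|-ct^2}$. $\square$

It remains to prove the Liouville theorem used above. The device of attaining a supremum in a limit of translates is that of Choquet and Deny [3].

**Lemma 4.3.** Let $U$ satisfy (16) on $\mathbb R^n\times\mathbb R$, and define $A$ and $J=J_\infty$ by (17). Suppose that, for a constant $g^*>0$,
$$A(z,s)=g^*\min_aJ(z,s,a)\quad\text{for all }(z,s),$$
the minimum being attained in a fixed ball. Then $U=\kappa(s-\langle b,z\rangle)+\text{const}$ for some $b$, where $(\kappa/2\pi)^{n/2}=g^*$.

**Proof.** First assume that $A(z,s)=e^{F(z)-\lambda s}$ with a constant $\lambda>0$. Then $F$ is Lipschitz. If $a_z$ is a minimiser at $z$, then
$$d\nu_z=g^*\exp\big(F(z+\zeta)-F(z)-\lambda\langle a_z,\zeta\rangle-\lambda|\zeta|^2/2\big)\,d\zeta$$
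is a probability measure. It has mean zero by minimality, and its density is at least $ce^{-C|\zeta|^2}$. For any $y$,
$$e^{F(y)-F(z)}=\int e^{F(y+\zeta)-F(z+\zeta)-\lambda\langle a_y-a_z,\zeta\rangle}\,d\nu_z .$$
Apply Jensen's inequality with $y=z\pm v$ and add. The bounded Lipschitz function $w(z)=F(z+v)+F(z-v)-2F(z)$ then satisfies
$$w(z)\ge\int w(z+\zeta)\,d\nu_z .$$
Consequently, if $w(z_j)\to\inf w$, then $w(z_j+\cdot)\to\inf w$ locally uniformly. The sums $\sum_{i=1}^kw(z_j+iv)$ telescope and are bounded independently of $k$ and $j$, so $\inf w=0$. As $v$ is arbitrary, $F$ is convex.

Put $\beta=\log\big(g^*(2\pi/\lambda)^{n/2}\big)$ and let $\xi\sim\mathsf N_n(0,\mathbf I/\lambda)$. Jensen's inequality gives
$$F(0)\ge\beta+\mathrm EF(\xi)\ge\beta+F(0). \tag{19}$$
For small $\varepsilon>0$, let $z$ maximise $F(z)-\varepsilon|z|^2$. Then $F(z+\zeta)\le F(z)+2\varepsilon\langle z,\zeta\rangle+\varepsilon|\zeta|^2$. The choice $a=2\varepsilon z/\lambda$ yields $1\le g^*(2\pi/(\lambda-2\varepsilon))^{n/2}$, so $\beta\ge0$. Hence $\beta=0$, that is, $\lambda=\kappa$. Equality in (19) shows that the convex function $F$ is affine.

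In the general case consider the continuous function $\lambda=-\partial_s\log A=e^{-U}/A$, which lies between two positive constants. It suffices to show that $\lambda\equiv\kappa$.

Since $U$ is strictly increasing in $s$, $A$ is strictly convex in $s$, and $J$ is strictly convex in $a$. So the minimiser $a(z,s)$ is unique and continuous. For $a=a(z,s)$, the nonnegative function $t\mapsto g^*J(z,t,a)-A(z,t)$ vanishes at $t=s$, and so does its derivative. This says that $\lambda(z,s)$ is an average, with a positive density in $\zeta$, of the values of $\lambda$ on the paraboloid
$$\big\{(z+\zeta,\ s+\langle a(z,s),\zeta\rangle+|\zeta|^2/2):\ \zeta\in\mathbb R^n\big\}.$$

The hypotheses are preserved by translations, addition of constants to $U$, and locally uniform limits. Let $\lambda_+=\sup\lambda$. Passing to a limit of translates, we obtain a solution with $\lambda\le\lambda_+=\lambda(0,0)$. The set $Z=\{\lambda=\lambda_+\}$ then contains the paraboloid of each of its points.

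Let $s=q(z)$ be the paraboloid of the origin. The paraboloid of its point $(y,q(y))$ has, above a fixed $z$, the height
$$q(y)+\langle a(y,q(y)),z-y\rangle+|z-y|^2/2 .$$
This is continuous in $y$, equals $q(z)$ for $y=z$, and tends to infinity with $|y|$. Hence $Z\supset\{s\ge q(z)\}$. A further limit of translates, with $s\to\infty$, is a solution with $\lambda\equiv\lambda_+$. By the first part, $\lambda_+=\kappa$. The same argument gives $\inf\lambda=\kappa$. $\square$

## 5. CHARACTERISATION OF THE NORMAL DISTRIBUTION

**Theorem 5.1.** Let $p\ge2$, and let $\mathrm P$ have a density which is log-concave or has round tails. Then $\mathrm P$ is bandwidth-free if and only if $\mathrm P=\mathsf N_p(m,\sigma^2\mathbf I)$ for some $m\in\mathbb R^p$ and $\sigma>0$.

**Proof.** Sufficiency is Example 2.3. Let $\mathrm P$ be bandwidth-free. By Theorem 3.2 its tails are round in either case, and we normalise it as in Section 4. Let $\Phi$ be the standard normal distribution function, $\bar\Phi=1-\Phi$, and $z_\tau=\bar\Phi^{-1}(\tau)$.

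If $u$ is minimal at $x$, then $\mathrm P(\mathbb H(x,u))=\alpha(x)$ and $M_h\ge\alpha(x)T_h$. If $u$ is $h$-optimal, then $\mathrm P(\mathbb H(x,u))\ge\alpha(x)$ and $M_h=\alpha(x)T_h$. By subtraction, for $0<h<\infty$,
$$\mathrm P\big(X\in\mathbb H(x,u)\mid X\notin\mathbb B_h(x,u)\big)\ \begin{cases}\le\alpha(x)&\text{if $u$ is minimal at $x$},\\ \ge\alpha(x)&\text{if $u$ is $h$-optimal at $x$}.\end{cases} \tag{20}$$
Under this conditioning, the law of $\langle X,u\rangle$ is a mixture of the laws $\mathrm P_{y,u}$ with $|y|\ge h-|x|$.

*Step 1: the central regions are at least as wide as the normal ones.* Let $\tau$ be small, and let $w$ be the minimal width of $\mathbb K_\tau$. Let $wu$ be a boundary point of $\mathbb K_\tau-\mathbb K_\tau$ nearest to the origin. Then $wu=x_+-x_-$, where $x_\pm\in\partial\mathbb K_\tau$ have outer normals $\pm u$. By Lemma 5.2(b) below, $\pm u$ is minimal at $x_\pm$.

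The two points share the same band. By (20), the slab between $\mathbb H(x_+,u)$ and $\mathbb H(x_-,-u)$ has conditional probability at least $1-2\tau$. By Corollary 4.2, this probability is at most $2\Phi(w/2)-1+o(1)$ as $h\to\infty$. Hence $w\ge2z_\tau$. The support function $k_\tau$ of $\mathbb K_\tau$ therefore satisfies
$$k_\tau(\omega)+k_\tau(-\omega)\ge2z_\tau,\qquad|\omega|=1. \tag{21}$$

*Step 2: the tails have a common centre.* Let $(\theta,b)\in\mathcal T$ and let $\omega\perp\theta$ be a unit vector. For $\varepsilon>0$ and small $\tau$, Theorem 4.1(a) gives
$$\mathrm P(\langle X-b,\omega\rangle\ge z_\tau+2\varepsilon)\le\gamma(|\zeta|\ge z_\tau+\varepsilon)<\tau .$$
Hence $k_\tau(\omega)\le z_\tau+\langle b,\omega\rangle+2\varepsilon$. The same holds for $-\omega$, and (21) shows that
$$q(\omega):=\lim_{\tau\to0}\big(k_\tau(\omega)-z_\tau\big)=\langle b,\omega\rangle. \tag{22}$$

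We claim that $q(\omega)=\langle m,\omega\rangle$ for some $m$. For $p\ge3$, the homogeneous extension of $q$ is linear on every hyperplane. Any two vectors lie in a hyperplane, so it is linear.

For $p=2$ write $\omega_\varphi=(\cos\varphi,\sin\varphi)$. The function $k_\tau(\omega_\varphi)$ is Lipschitz in $\varphi$. Its derivative is almost everywhere $\langle x_\tau,\omega_{\varphi+\pi/2}\rangle$, where $x_\tau\in\partial\mathbb K_\tau$ has outer normal $\omega_\varphi$. By Lemma 5.2(b) and Theorem 3.1, these derivatives are uniformly bounded and $\hat x_\tau\to\omega_\varphi$. By Theorem 4.1(b) and (22), they tend to $q(\omega_{\varphi+\pi/2})$. Therefore $q(\omega_\varphi)$ is absolutely continuous and
$$\frac{d}{d\varphi}\,q(\omega_\varphi)=q(\omega_{\varphi+\pi/2})\quad\text{almost everywhere}.$$
Its Fourier coefficients satisfy $(\mathrm ij-\mathrm i^j)q_j=0$, so they vanish unless $j=\pm1$. This proves the claim.

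It follows that $b=\Pi_\theta m$ for all $(\theta,b)\in\mathcal T$. By Corollary 4.2, the total variation distance between $\mathrm P_{y,u}$ and $\mathsf N(\langle m,u\rangle,1)$ tends to zero as $|y|\to\infty$, uniformly in $u\perp y$. So, for fixed $x$, the left-hand side of (20) tends to $\bar\Phi(\langle x-m,u\rangle)$ as $h\to\infty$, uniformly in $u$.

*Step 3: from the tails to the whole distribution.* Fix $x$, and let $u$ be a limit point of $h$-optimal directions as $h\to\infty$. Then $u$ is minimal at $x$, and the two parts of (20) give
$$\alpha(x)=\mathrm P(\mathbb H(x,u))=\bar\Phi(s),\qquad s=\langle x-m,u\rangle .$$
Here $s\ge0$, since $\alpha\le1/2$. In particular, $\alpha(x)\ge\bar\Phi(|x-m|)$ for every $x$.

Apply this inequality at $x'=m+su$. Since $\mathbb H(x',u)=\mathbb H(x,u)$ and $\alpha(x')\ge\bar\Phi(s)$, the direction $u$ is also minimal at $x'$. By Lemma 5.2(a), $x$ and $x'$ are barycentres of the same hyperplane section, so $x=m+su$.

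As $x$ was arbitrary, $\mathrm P(\langle X-m,u\rangle\ge s)=\bar\Phi(s)$ for all unit vectors $u$ and all $s>0$. By the Cramér–Wold theorem, $X\sim\mathsf N_p(m,\mathbf I)$. $\square$

Part (a) of the following lemma is the classical observation of Dupin; see [9].

**Lemma 5.2.** Let $f$ have round tails.

(a) If $u$ is minimal at $x$, then $x$ is the barycentre of $f$ on $\partial\mathbb H(x,u)$.

(b) For small $\tau$, an outer unit normal to $\mathbb K_\tau$ at a boundary point $x$ is minimal at $x$.

**Proof.** Let $u_\varphi$ run along a great circle at unit speed, and let $E$ be the orthogonal complement of its plane. Polar coordinates in this plane give
$$\frac d{d\varphi}\mathrm P(\mathbb H(x,u_\varphi))=\int_E\int_{\mathbb R}t\,f(x+w+tu_{\varphi+\pi/2})\,dt\,dw. \tag{23}$$
At a minimal direction this vanishes for every great circle, which proves (a).

Suppose that $r=|x|$ is large and that two distinct directions are minimal at $x$. By Theorem 3.1, $\langle x,u_\varphi\rangle\ge r/2$ on the short arc joining them. The point $y=x+w+tu_{\varphi+\pi/2}$ moves with speed $|t|$, while $d|y|^2/d\varphi=-2t\langle x,u_\varphi\rangle$. By (1), $tf(y)$ is strictly increasing along the arc for every $t\ne0$. So (23) cannot vanish at both ends, a contradiction.

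The minimal direction $u$ at a distant point $x$ is thus unique. The function $\mathrm P(\mathbb H(x,u))$ has gradient $-u\int_{\partial\mathbb H(x,u)}f$ in $x$, and this is jointly continuous in $(x,u)$. Hence the minimum $\alpha$ is differentiable at $x$, with gradient a negative multiple of $u$. So $u$ is the only outer unit normal to $\mathbb K_{\alpha(x)}$ at $x$. For small $\tau$ all points of $\partial\mathbb K_\tau$ are distant, and (b) follows. $\square$

## 6. EXAMPLES

**Example 6.1. (Non-spherical normal distributions)** Let $\mathrm P=\mathsf N_p(m,\Sigma)$, where $\Sigma$ is regular and is not a multiple of $\mathbf I$. Both $\mathrm D_0$ and $\alpha$ are affine invariant, so Example 2.3 gives $\mathrm D_0=\mathrm D_\infty$. The tails are not round, however. By Theorem 3.2, $|\log(\mathrm D_h(x)/\alpha(x))|$ is unbounded over $x$ and $h$. Thus the two extreme bandwidths alone do not suffice in Theorem 5.1.

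**Example 6.2. (Other log-concave distributions)** The uniform distribution on a square and the bivariate exponential distribution, both studied by simulation in [5], are not bandwidth-stable, because their support is not the whole plane. For the square, $\mathrm D_h=\alpha$ on $\Omega$ once $h$ exceeds the diameter, so large bandwidths alone do not suffice either.

The spherically symmetric density proportional to $\exp(-|x|^\beta)$, $\beta\ge1$, is bandwidth-stable only for $\beta=2$. The density proportional to $\exp(-|x|^2/2-|x_1|)$ is bandwidth-stable but not bandwidth-free.

**Example 6.3. (Mixtures)** For a finite mixture of the laws $\mathsf N_p(m_i,\sigma_i^2\mathbf I)$, the gradient $\nabla V(x)$ is a convex combination of the vectors $(x-m_i)/\sigma_i^2$. The tails are therefore round, although the density may have many modes. The same holds for the convolution of a spherical normal law with any compactly supported distribution. All these distributions are bandwidth-stable. None of them is bandwidth-free unless it is itself spherical normal.

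We close with two remarks on the assumptions.

- The restriction $p\ge2$ is necessary, since on the line every band is the whole space.
- We have not proved Theorem 5.1 for arbitrary densities. Log-concavity serves only to obtain (1), so any counterexample must be neither log-concave nor have round tails.
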